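# Classifying the Complexity of Ridge Regression over Relational Data with Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model can be trained over a join without computing the join. Existing bounds for this task either leave the number of optimization steps unaccounted for, or depend polynomially on the condition number or on the number of parameters. With categorical features, both quantities can be as large as the database.

This article classifies the cost of the entire training task, for every acyclic join query, every set of functional dependencies, and every choice of categorical features and their interactions. If some interaction is not determined by a tuple of one relation, the model can have quadratically many parameters. Otherwise, a simple elimination test on the schema decides between two cases. Models that pass can be trained to high accuracy in time nearly linear in the size of the *input* database, however ill-conditioned they are. Training a model that fails is equivalent to solving arbitrary sparse linear systems, even when the response is constant. No complexity assumption is used.

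We also disprove a conjecture of Abo Khamis, Ngo, Nguyen, Olteanu, and Schleich that eliminating functionally determined parameters improves the conditioning of the Hessian.

## 1 Introduction

Training data is often defined by a join of database relations, and many of its features are categorical. Abo Khamis, Ngo, Nguyen, Olteanu, and Schleich [1] developed a framework for this setting. They compute the covariance matrix of the one-hot encoded features by aggregate queries, remove parameters using functional dependencies (FDs), and run gradient descent.

Two costs keep this approach from running in time proportional to its input. The covariance matrix can have $\Theta(N^2)$ nonzero entries for a database of $N$ tuples, already for linear regression over two relations. Moreover, the number of iterations, which the analysis in [1] takes to be bounded, grows with the condition number. The first cost can be avoided by multiplying with the matrix implicitly. The second raises the question we study: *for which queries, dependencies, and features can the optimal model be found in about the time it takes to read the database?*

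### Contributions

Our main result, Theorem 3.1, answers this question for acyclic queries. We define a class of *tree-like* models by a test that inspects only the schema. These models are trainable in nearly linear time. Every other model either has quadratic size on some databases or is complete for sparse linear systems. The proof has three parts.

First, we give a solver for tree-like models. Such models can have any number of categorical features, spread over many-to-many joins, and their Hessians need be neither sparse nor diagonally dominant. We reparameterize them using codes with $O(\log^2N)$ nonzero entries, after which coordinate descent converges in nearly linearly many steps. For purely categorical models the running time does not depend on the regularization parameter. For cyclic queries it becomes $\tilde O(N^{\mathsf{fhtw}})$, where $\mathsf{fhtw}$ is the fractional hypertree width. The bound in [1] for linear regression is $\tilde O(N^{\mathsf{fhtw}+1})$ before the first iteration.

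Second, we prove a duality theorem. A model fails the test exactly when its schema contains an obstruction that we call a *knot*. This holds for arbitrary FDs, including composite ones.

Third, we show that every knot can encode an arbitrary sparse linear system. A subquadratic training algorithm for any one such model would give a subquadratic solver for all polynomially conditioned sparse systems.

### Organization

Section 2 collects notation and tools. Section 3 states the classification. Section 4 presents the algorithm, and Section 5 treats the hard models and the conditioning conjecture. Section 6 discusses related work and Section 7 lists open problems. The longer proofs are in the appendix.

## 2 Preliminaries

We use data complexity: the query, the FDs, and the list of features are fixed. Time counts arithmetic operations on real numbers, including comparisons and square roots. The notation $\tilde O$ hides a power of the logarithm of the input size, and this power may depend on the fixed model. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|u\|_B^2=u^\top Bu$.

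### 2.1 Feature extraction query

Let $Q$ be a natural join with hypergraph $(\mathcal V,\mathcal E)$ and a separate relation $R_e$ for each $e\in\mathcal E$. The relations have $N$ tuples in total, and their join $D$ is nonempty. Tuples may also carry numerical attributes, which hold the response and the continuous features. These are not counted in $\mathcal V$ and play no role in joins or FDs.

The query is *acyclic* if it has a *join tree*, that is, a tree on $\mathcal E$ in which the hyperedges containing any one variable form a subtree.

Each FD $Y\to v$ is required to hold in a relation whose schema contains $Y\cup\{v\}$, called its *guard*. The closure $\mathrm{cl}(S)$ consists of all variables that $S$ determines through the FDs. A set is *closed* if it equals its closure. The following normalization is the FD-extension of Carmeli and Kröll [3].

**Lemma 2.1.** *In time $\tilde O(N)$, every $R_e$ can be replaced by a relation on $\mathrm{cl}(e)$ with no more tuples, without changing $D$. This preserves acyclicity. If the original relations are projections of a table satisfying the FDs, the new relations are projections of the same table.*

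From now on, all hyperedges are closed. Let $G$ be the graph on $\mathcal V$ in which two variables are adjacent if they share a hyperedge. A set $S$ *separates* $Y$ from $Y'$ if no connected component of $G-S$ meets both $Y$ and $Y'$. Expectations over tuples refer to a uniformly random $x\in D$. We use two standard facts.

**Fact 1.** If $S$ separates $Y$ from $Y'$, then $x_Y$ and $x_{Y'}$ are independent given $x_S$. Indeed, once $x_S$ is fixed, the join is a Cartesian product over the components of $G-S$.

**Fact 2** [2]. Let $Q$ be acyclic, and let a function on $D$ be a sum of constantly many products of per-tuple weights. Its sums over $D$, grouped by a subset of a hyperedge, can be computed in time $\tilde O(N)$. For any $Q$, the bags of a tree decomposition of width $\mathsf{fhtw}$ can be materialized in time $\tilde O(N^{\mathsf{fhtw}})$, giving an acyclic query with the same result.

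### 2.2 Trees and iterative solvers

**Fact 3** (low-stretch trees [6]). Given a connected graph with $n\ge2$ edges of positive lengths, one can find in time $\tilde O(n)$ a spanning tree $T$ with $\sum_e d_T(e)/\mathrm{len}(e)=O(n\log^3n)$. Here $d_T(e)$ is the distance in $T$ between the endpoints of $e$.

**Fact 4** (coordinate descent [14]). Let $A\succeq I$ and $A\alpha=b$. Start at $\alpha_0=0$. In each step, choose $i$ with probability $A_{ii}/\mathrm{tr}A$, and change coordinate $i$ so that equation $i$ holds. Then $\mathbb E\|\alpha_t-\alpha\|_A^2\le(1-1/\mathrm{tr}A)^t\|\alpha\|_A^2$.

Let $H$ and $B$ be positive definite and let $\Gamma$ be a surjective linear map. We call $(B,\Gamma)$ a *$\kappa$-lift* of $H$ if, for all $\theta$,
$$\kappa^{-1}\|\theta\|_H^2\ \le\ \min\{\|u\|_B^2:\Gamma u=\theta\}\ \le\ \kappa\|\theta\|_H^2 .$$
The next lemma is an inexact form of fictitious space preconditioning [16].

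**Lemma 2.2.** *Let $(B,\Gamma)$ be a $\kappa$-lift of $H$, and let $H\theta^*=c$. Given $\theta$, put $u=B^{-1}\Gamma^\top(c-H\theta)$. If $\|\hat u-u\|_B\le\delta\|u\|_B$, then $\theta'=\theta+\kappa^{-1}\Gamma\hat u$ satisfies*
$$\|\theta'-\theta^*\|_H\le(1-\kappa^{-2}+\delta)\,\|\theta-\theta^*\|_H .$$

## 3 Problem formulation

### 3.1 Models

A *model* consists of a query, its FDs, and a list of monomials of two kinds.

- *Categorical monomials* are given by sets $C_1,\dots,C_m\subseteq\mathcal V$, with $m\ge1$. We call $j\in[m]$ a *group*. Group $j$ has one parameter for each value that $C_j$ takes in $D$, and these values are its *categories*. A singleton $C_j$ is a one-hot encoded feature, a larger set is an interaction, and the empty set is the intercept.
- *Continuous monomials* are a fixed number of nonconstant monomials in the continuous features.

This covers linear regression with any mixture of features, and polynomial regression of any degree over categorical features. It does not cover products of a categorical feature with a continuous one.

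Let $X$ be the design matrix, with one row per tuple of $D$, and let $y$ be the response. The objective is the one in [1]:
$$J(\theta)=\frac1{2|D|}\|X\theta-y\|^2+\frac\lambda2\|\theta\|^2,\qquad\lambda>0 .$$
Its minimizer is $\theta^*=H^{-1}c$, where
$$\mu=\lambda|D|,\qquad H=X^\top X+\mu I,\qquad c=X^\top y .$$

Put $F_j=\mathrm{cl}(C_j)$. On $D$, the values of $C_j$ and $F_j$ determine each other. We write $x_j$ for the category of $x$ in group $j$. Categories of different groups are regarded as distinct.

### 3.2 Tree-like models

**Definition 1.** A model is *local* if every $F_j$ is contained in a hyperedge.

Linear regression is always local. So is every model over a star or snowflake schema with key–foreign-key joins, because the closure of the fact table contains all variables.

**Definition 2.** Within a set $\mathcal A$ of groups, $j$ is a *leaf with parent* $p\in\mathcal A\setminus\{j\}$ if $F_p$ separates $F_j$ from $\bigcup_{i\in\mathcal A\setminus\{j\}}F_i$. A local model is *tree-like* if repeatedly deleting leaves reduces $[m]$ to a single group.

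The graph $G$ stays unchanged during the deletions. Theorem 5.1 shows that their order does not matter. If $F_j\subseteq F_p$, then $j$ is a leaf with parent $p$. This special case corresponds to the FD-based elimination of [1].

**Example 1.** Consider linear regression on all five variables of
$$\mathsf{Rating(user,movie)},\ \ \mathsf{Cast(movie,actor)},\ \ \mathsf{Tagged(movie,tag)},\ \ \mathsf{Member(user,club)},$$
with no FDs. The join can have $\Theta(N^3)$ tuples, and $X^\top X$ can have $\Theta(N^2)$ nonzero entries. Delete actor and tag with parent movie, then club with parent user, and finally movie. The model is tree-like.

**Example 2.** Suppose that one closed hyperedge contains all variables. Then $G$ is complete, and a model is tree-like exactly when at most two distinct sets are maximal among the $F_j$. An instance is
$$\mathsf{Sales(sku,store,day)},\ \ \mathsf{Items(sku,color,brand)},\ \ \mathsf{Stores(store,city,type)},$$
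where sku and store are keys of the last two relations. Linear regression on sku, color, brand, store, city, and type is tree-like. It stops being tree-like if we add the feature day. It also stops being tree-like if we *remove* the feature sku.

### 3.3 The classification

**Definition 3.** Let $\zeta\ge1$. *Sparse linear systems have exponent $\zeta$* if, for every constant $c_0$, the following task can be solved in time $\tilde O(s^\zeta)$ with failure probability at most $s^{-c_0}$. The input is a nonsingular integer matrix $A$ with $s$ nonzero entries and an integer vector $b$. All entries, and $\|A^{-1}\|$, are at most $s^{c_0}$ in absolute value. The output is a vector within distance $s^{-c_0}$ of $A^{-1}b$.

*A model has exponent $\zeta$* if, for every $c_0$, a vector within distance $N^{-c_0}$ of $\theta^*$ can be found in time $\tilde O(N^\zeta)$ with failure probability at most $N^{-c_0}$. Here the numerical attributes, and the numerator and denominator of $\lambda$, are integers of absolute value at most $N^{c_0}$.

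Conjugate gradients give exponent 2 for sparse linear systems. To our knowledge, no smaller exponent is known.

**Theorem 3.1.** *Fix a model over an acyclic query.*

1. *If it is tree-like, it has exponent 1.*
2. *If it is local but not tree-like, then it has exponent $\zeta$ if and only if sparse linear systems have exponent $\zeta$. This remains true when the response is identically 1.*
3. *If it is not local, it has $\Omega(N^2)$ parameters on some databases of arbitrarily large size $N$.*

Part 1 follows from Theorem 4.1, and Part 2 from Propositions 5.4 and 5.5. Part 3 is proved in Appendix A.

## 4 Training tree-like models

**Theorem 4.1.** *Fix a tree-like model over an acyclic query, and let $0<\varepsilon<1/2$.*

1. *Suppose there are no continuous monomials. For every $\lambda>0$ and every vector $c$, a randomized algorithm computes $\theta$ with*
$$\mathbb E\|\theta-H^{-1}c\|_H\le\varepsilon\|H^{-1}c\|_H$$
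*in time $\tilde O(N\log(1/\varepsilon))$. The bound does not depend on $\lambda$.*
2. *In general, if the numerical attributes are bounded by $U\ge2$ in absolute value, it achieves $\|\theta-\theta^*\|\le\varepsilon$ with probability at least $1-\varepsilon$ in time $\tilde O\big(N\log(U(\lambda+\lambda^{-1})/\varepsilon)\big)$.*

*For a tree-like model over a cyclic query, both statements hold with $N^{\mathsf{fhtw}}$ in place of $N$.*

The rest of this section assumes an acyclic query and no continuous monomials. Appendix B removes both assumptions.

### 4.1 Introduction to the main ideas

Take Example 2 with only the features sku and store. The quadratic part of the loss is a sum of terms $(\theta_{\sf sku}+\theta_{\sf store})^2$. After a change of sign it is the Laplacian of a bipartite graph, so nearly linear solvers apply [23].

Now add color and brand. The substitution $\gamma_{\sf sku}=\theta_{\sf sku}+\theta_{\sf color}+\theta_{\sf brand}$ restores the Laplacian form of the loss. However, the penalty now contains the terms
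$$\mu\,(\gamma_{\sf sku}-\theta_{\sf color}-\theta_{\sf brand})^2 .$$
With arbitrary weights, terms of this shape can express any linear system. Here their weight is only $\mu$, the same as that of $\theta_{\sf color}^2$ and $\theta_{\sf brand}^2$. They can create large eigenvalues, but they contribute little to the *trace* of a suitably preconditioned matrix. By Fact 4, a small trace is enough.

We therefore write the loss as a sum of Laplacians coupled only through the penalty. We then choose a spanning tree for each Laplacian, working from the leaves of the model to its root. Each tree passes to its parent the cost of accommodating the coupling terms.

### 4.2 From the join to sparse networks

Number the groups in reverse order of deletion. Each $j>1$ then has a parent $p(j)<j$, and Fact 1 gives
$$x_j\ \text{ is independent of }\ (x_1,\dots,x_{j-1})\ \text{ given }\ x_{p(j)}.\tag{1}$$
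For a category $a$ or an input tuple $\tau$, let $w(a)$ and $w(\tau)$ count the tuples of $D$ that extend it. Discard input tuples with $w(\tau)=0$. By Fact 2, these counts and any product $H\theta$ can be computed in time $\tilde O(N)$.

For $j>1$, choose a path $e_1,\dots,e_\ell$ in the join tree with $F_{p(j)}\subseteq e_1$ and $F_j\subseteq e_\ell$. Put
$$S_0=F_{p(j)},\qquad S_h=e_h\cap e_{h+1}\ \ (0<h<\ell),\qquad S_\ell=F_j .$$
The *network* $\mathcal N_j$ has disjoint layers $0,\dots,\ell$. The vertices of layer $h$ are the values of $S_h$ in $D$. Each $\tau\in R_{e_h}$ gives a *tuple edge* of weight $w(\tau)$ between its values in layers $h-1$ and $h$. Write $\mathrm{in}_j(a)$ for the vertex in layer $0$ of a category $a$ of $p(j)$. Write $\mathrm{out}(a)$ for the vertex in layer $\ell$ of a category $a$ of $j$.

Define $\mathcal N_1$ in the same way from one hyperedge containing $F_1$, with $S_0=\emptyset$. Its single vertex in layer $0$ is the *ground*. The networks have $O(N)$ edges in total, and each $x\in D$ traces one path through the layers of each network.

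A *potential* $\psi$ assigns a real number to every vertex, with value zero at the ground. For a category $a$ of group $j$, define
$$\varphi_\psi(a)=\psi(\mathrm{out}(a))-\sum_{i:\,p(i)=j}\psi(\mathrm{in}_i(a)),\qquad\mu_a=\min\{\mu,w(a)\}.$$
The parameters represented by $\psi$ are $(\Theta\psi)(a)=\sqrt{\mu_a/\mu}\;\varphi_\psi(a)$. The *energy* of $\psi$ is
$$\Phi(\psi)=\sum_{\text{tuple edges }\tau=\alpha\beta}w(\tau)\,(\psi(\alpha)-\psi(\beta))^2+\sum_a\mu_a\,\varphi_\psi(a)^2.\tag{2}$$

**Proposition 4.2.** *The map $\Theta$ is surjective. There is a constant $\kappa_0$, depending only on the model, such that for all $\theta$,*
$$\kappa_0^{-1}\|\theta\|_H^2\le\min\{\Phi(\psi):\Theta\psi=\theta\}\le\kappa_0\|\theta\|_H^2 .$$

### 4.3 A sparse reparameterization

A *code* assigns a vector $z(\alpha)$ to each vertex, with the zero vector at the ground. It maps a vector $u$ to the potential $(Zu)(\alpha)=\langle z(\alpha),u\rangle$. Substituting in (2) gives $\Phi(Zu)=\|Mu\|^2$, where $M$ has one row for each of the $O(N)$ squared terms.

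**Proposition 4.3.** *In time $\tilde O(N)$ one can construct a code with the following properties.*

1. *Every $z(\alpha)$ has $O(\log^2N)$ nonzero entries.*
2. *Every potential $\psi$ equals $Zu$ for some $u$ with $\|u\|^2\le\Phi(\psi)$.*
3. *$\mathrm{tr}(M^\top M)=\tilde O(N)$.*

Put $B=I+M^\top M$ and $\Gamma=\Theta Z$. Every $u$ satisfies $\|u\|_B^2\ge\Phi(Zu)$, and the vector in property 2 satisfies $\|u\|_B^2\le2\Phi(\psi)$. Hence $(B,\Gamma)$ is a $\kappa$-lift of $H$ with $\kappa=2\kappa_0$. This leads to the following algorithm.

> **Algorithm 1: Training a tree-like model**
>
> Build the networks and the code, and set $\theta\gets0$. Repeat $O(\log(1/\varepsilon))$ times:
>
> 1. Compute $b\gets\Gamma^\top(c-H\theta)$, using aggregate queries for $H\theta$.
> 2. Run $\tilde O(N)$ steps of coordinate descent on $(I+MM^\top)\alpha=Mb$, obtaining $\hat\alpha$.
> 3. Set $\theta\gets\theta+\kappa^{-1}\Gamma(b-M^\top\hat\alpha)$.

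## 5 Models that are not tree-like

### 5.1 Knots

A *region* is a nonempty set $W\subseteq\mathcal V$ that is connected in $G$ and whose complement is closed. Group $j$ *touches* $W$ if $F_j\cap W\ne\emptyset$.

**Definition 4.** A *knot of order $k\ge3$* is a family of $k$ regions such that no group touches all of them, but any $k-1$ of them are touched by a common group.

**Example 3.** For linear regression on a single relation with variables $v_1,v_2,v_3$ and no FDs, the three two-element sets of variables form a knot. For degree-two regression on the same relation, the three singletons form a knot.

**Theorem 5.1.** *A local model is tree-like if and only if it has no knot. In that case, every maximal sequence of leaf deletions ends with one group.*

*Proof.* Call a family of regions *linked* by a set $\mathcal A$ of groups if any two of its members, equal or not, are touched by a common group of $\mathcal A$. Say that $\mathcal A$ has the *Helly property* if, for every family linked by $\mathcal A$, one group of $\mathcal A$ touches all its members.

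A knot violates the Helly property of $[m]$. Conversely, a minimal violating family has at least three members and is a knot. A single group has the Helly property. The theorem therefore follows from two claims.

*Claim 1. If $j$ is a leaf of $\mathcal A$, then $\mathcal A$ has the Helly property if and only if $\mathcal A\setminus\{j\}$ does.*

Let $p$ be the parent. A region touched by $j$ and by another group of $\mathcal A$ is also touched by $p$, since it is connected and $F_p$ is a separator.

Suppose $\mathcal A$ has the property, and take a family linked by $\mathcal A\setminus\{j\}$. Some group touches all its members. If that group is $j$, then $p$ touches them all too.

Suppose $\mathcal A\setminus\{j\}$ has the property, and take a family linked by $\mathcal A$. If one member is touched only by $j$, then $j$ touches every member. Otherwise $p$ touches every member that $j$ touches, so the family is linked by $\mathcal A\setminus\{j\}$.

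*Claim 2. If $|\mathcal A|\ge2$ and $\mathcal A$ has the Helly property, then it has a leaf.*

We may assume that $F_i\not\subseteq F_j$ for all distinct $i,j\in\mathcal A$. By locality, $F_i\setminus F_j$ is a nonempty clique of $G$. It lies in a unique component of $G-F_j$, which we denote by $W(j,i)$.

Each such component is a region. Indeed, suppose an FD $Y\to v$ had $v$ inside the component and $Y$ outside it. All variables of $Y$ are adjacent to $v$, so $Y\subseteq F_j$. Since $F_j$ is closed, this gives the contradiction $v\in F_j$.

Choose a component $W=W(p,i_0)$ touched by the fewest groups of $\mathcal A$, and let $\mathcal S$ be the set of these groups. Note that $p\notin\mathcal S$. If $\mathcal S=\{j\}$, then $j$ is a leaf with parent $p$.

Suppose instead that $|\mathcal S|\ge2$, and consider the family
$$\{W\}\cup\{W(j,p):j\in\mathcal S\}.$$
No group of $\mathcal A$ touches all its members, because a group $j$ that touches $W$ misses $W(j,p)$. We obtain a contradiction by showing that the family is linked.

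Group $p$ touches every $W(j,p)$. Now fix $j\in\mathcal S$ and take $i\in\mathcal S\setminus\{j\}$. Suppose that $W(j,i)\ne W(j,p)$. Then $W(j,i)$ is disjoint from $F_p$. It is connected and contains a variable of $F_i$, which must lie in $F_i\setminus F_p\subseteq W$. Hence $W(j,i)\subseteq W$. But $j$ does not touch $W(j,i)$, contrary to the choice of $W$. Thus $W(j,i)=W(j,p)$, and $i$ touches both $W$ and $W(j,p)$. ∎

### 5.2 From knots to contingency tables

A *$k$-way table* is a finite set $\mathcal K$ of $k$-tuples, called *cells*. A *line* is the set of all cells with prescribed values in some $k-1$ coordinates.

**Lemma 5.2.** *Suppose a local model over an acyclic query has a knot of order $k$. From any nonempty $k$-way table $\mathcal K$ one can construct, in time $\tilde O(|\mathcal K|)$, a database of size $\Theta(|\mathcal K|)$ that satisfies the FDs and whose join is in bijection with $\mathcal K$. The categories of group $j$ are the projections of the cells onto a fixed set $I_j\subsetneq[k]$. Every $(k-1)$-subset of $[k]$ occurs among the $I_j$.*

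*Proof.* Let $W_1,\dots,W_k$ be the knot. For a cell $(u_1,\dots,u_k)$, form the tuple that gives each variable $v$ the value $(u_i)_{i:\,v\in W_i}$. Let the relations be the projections of these tuples. By Lemma 2.1, we may compute their join using the closed hyperedges.

For an FD $Y\to v$ with $v\in W_i$, the set $Y$ meets $W_i$, because the complement of $W_i$ is closed. So the value of $Y$ determines $u_i$, and the FD holds.

The hyperedges meeting $W_i$ form a subtree of the join tree, since $W_i$ is connected. Any two of these subtrees intersect, because some group touches both regions and the model is local. Pairwise intersecting subtrees of a tree have a common node. Hence one hyperedge $e^*$ meets all $k$ regions.

In a tuple of the join, adjacent variables of $W_i$ agree on their component $u_i$. By connectivity, all variables of $W_i$ do. The relation $R_{e^*}$ then forces $(u_1,\dots,u_k)\in\mathcal K$, which proves the bijection. Finally, $I_j=\{i:j\text{ touches }W_i\}$ has the stated properties by Definition 4. ∎

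For this database, the categorical columns of $X$ include the indicator vectors of all lines, and the other categorical columns are sums of these. Thus the vectors orthogonal to all of them are exactly the arrays on $\mathcal K$ whose line sums vanish.

### 5.3 Equivalence with sparse linear systems

Fix an instance $(A,b)$ as in Definition 3, with $n$ unknowns. We write $\mathrm{poly}$ for a quantity bounded by a polynomial in $s$ whose degree depends only on $c_0$ and the model. After adding a polynomially large integer multiple of $A\mathbf 1$ to $b$, we may assume that all entries of $A^{-1}b$ are at least 1.

**Lemma 5.3.** *For each fixed $k\ge3$, one can construct in time $\tilde O(s)$ a $k$-way table $\mathcal K$ with between $s$ and $\tilde O(s)$ cells, together with cells $o_0,\dots,o_n$, such that some array $z^*\in\mathbb R^{\mathcal K}$ has the following properties.*

1. *All line sums of $z^*$ vanish, $z^*(o_0)=1$, and $z^*(o_i)=(A^{-1}b)_i$ for $i\in[n]$.*
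2. *$1\le|z^*(o)|\le\mathrm{poly}$ for every cell $o$.*
3. *If all line sums of an array $z$ are at most $\eta$ in absolute value, then $\|z-z(o_0)z^*\|\le\mathrm{poly}\cdot\eta$.*

We recover $z^*$ by training twice with a constant response, once on $\mathcal K$ and once with one cell removed. The difference of the two residual vectors is nearly parallel to $z^*$. This gives the following result.

**Proposition 5.4.** *Suppose a local model over an acyclic query is not tree-like. If it has exponent $\zeta$ on inputs with response identically 1, then sparse linear systems have exponent $\zeta$.*

The converse follows from a sparse lift of the Hessian.

**Proposition 5.5.** *If sparse linear systems have exponent $\zeta$, so does every local model over an acyclic query.*

### 5.4 Discussion

**Effect of FDs on conditioning.** The last section of [1] conjectures that optimizing out the functionally determined parameters makes the Hessian less ill-conditioned. As a general statement, this is false.

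**Proposition 5.6.** *There is a linear regression model with two simple FDs such that, for every $n$, some training dataset of $n$ tuples has the following property at $\lambda=1$. The Hessian of $J$ has condition number at most 6, while the Hessian after the reparameterization of [1] has condition number at least $2(n+1)$.*

*Proof.* Use an intercept and the features city, country, sku, and brand, with $\mathsf{city}\to\mathsf{country}$ and $\mathsf{sku}\to\mathsf{brand}$. Let tuple $i$ have city $i$ and sku $i$, and let all tuples share one country and one brand. The original Hessian is $X^\top X/n+I$. Its first term has trace 5, so its eigenvalues lie in $[1,6]$.

By [1, Section 5.1], the reduced Hessian is $\bar X^\top\bar X/n+\mathrm{diag}(1,B_0^{-1},B_0^{-1})$. Here $B_0=I+\mathbf 1\mathbf 1^\top$, and $\bar X$ consists of the intercept, city, and sku columns. The vector $(0,\mathbf 1,-\mathbf 1)$ lies in the kernel of $\bar X$, so it is an eigenvector with eigenvalue $1/(n+1)$. The diagonal entry of the intercept is 2. ∎

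**Effect of FDs on complexity.** An FD can nevertheless move a model from Part 2 of Theorem 3.1 to Part 1. In Example 2, drop the key constraint on Items. The groups sku, color, and brand then survive all leaf deletions, and training becomes complete for sparse linear systems.

**Effect of regularization.** The hard instances use an inverse-polynomial $\lambda$. Some such choice is necessary: for constant $\lambda$, the Hessian of a categorical model has bounded condition number.

## 6 Related work

Factorized learning [18, 19, 1] reduces the cost of sufficient statistics and of individual iterations. Jayaram, Samadian, Woodruff, and Ye [7] give high-accuracy regression algorithms for joins of two tables, and sketches for general joins. Their bounds contain a polynomial in the number of encoded columns or in the statistical dimension, both of which can be $\Theta(N)$ here. We know of no earlier nearly linear bound, uniform in $\lambda$, for the models of Examples 1 and 2, and of no earlier classification.

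For a single table, the connection between two categorical features and graph Laplacians is well known; see [9]. Jiang, Li, Sidford, and Zhang [8] treat general convex objectives whose terms involve two unknowns. Pandolfi, Papaspiliopoulos, and Zanella [17] analyze conjugate gradients for several crossed factors under random designs. Dual coordinate ascent [21] handles any fixed number of categorical features in time $\tilde O(|D|+1/\lambda)$, once the join is materialized.

The combination of a low-stretch tree with coordinate descent is due to Kelner, Orecchia, Sidford, and Zhu [11]; see also [13]. The interpretation of total stretch as a trace appears in [24]. Our addition is the recursive construction for several Laplacians coupled by terms that are not Laplacian. Loh and Wainwright [15] relate conditional independence to the inverse covariance of indicator features, which is close in spirit to Proposition 4.2.

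Kyng and Zhang [12] introduced completeness for sparse linear systems. Ding, Kyng, Probst Gutenberg, and Zhang [5] proved it for boundary operators of two-dimensional complexes. De Loera and Onn [4] showed that line-sum constraints on three-way tables can express arbitrary linear programs. Lemma 5.3 is a variant of these universality results, which we prove directly in the form we need. What is new in Section 5 is that *every* local model outside the tractable class contains such tables, and that a constant response suffices. The duality in Theorem 5.1 resembles that between tree decompositions and brambles [20]. For general sparse systems, Kelner [10] recently obtained the quadratic bound in bit complexity.

## 7 Open problems

The classification omits monomials that mix categorical and continuous features. It also assumes one penalty weight for all groups. With unrelated weights, a large penalty can in effect delete a feature, and Example 2 shows that this can change the complexity.

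For cyclic queries we have only an upper bound. It would be interesting to replace $\mathsf{fhtw}$ by a smaller width, at least for approximate training.

The power of the logarithm in Theorem 4.1 grows with the depth of the tree of groups. We do not know whether this is necessary, and we have not analyzed the algorithm in finite precision. Finally, the corresponding classifications for the $\ell_1$ penalty and for logistic loss remain open.

## References

[1] M. Abo Khamis, H. Q. Ngo, X. Nguyen, D. Olteanu, M. Schleich. Learning models over relational data using sparse tensors and functional dependencies. *ACM TODS*, 2020. arXiv:1703.04780.

[2] M. Abo Khamis, H. Q. Ngo, A. Rudra. FAQ: Questions asked frequently. *PODS*, 2016.

[3] N. Carmeli, M. Kröll. Enumeration complexity of conjunctive queries with functional dependencies. *Theory Comput. Syst.*, 2020.

[4] J. A. De Loera, S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 2006.

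[5] M. Ding, R. Kyng, M. Probst Gutenberg, P. Zhang. Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. *ICALP*, 2022. arXiv:2202.05011.

[6] M. Elkin, Y. Emek, D. A. Spielman, S.-H. Teng. Lower-stretch spanning trees. *SIAM J. Comput.*, 2008.

[7] R. Jayaram, A. Samadian, D. P. Woodruff, P. Ye. In-database regression in input sparsity time. *ICML*, 2021. arXiv:2107.05672.

[8] S. Jiang, L. Li, A. Sidford, C. Zhang. Two-sparse finite-sum optimization. arXiv:2612.06765, 2026.

[9] K. Jochmans, M. Weidner. Fixed-effect regressions on network data. *Econometrica*, 2019.

[10] J. A. Kelner. Solving linear systems in $\tilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

[11] J. A. Kelner, L. Orecchia, A. Sidford, Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. *STOC*, 2013.

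[12] R. Kyng, P. Zhang. Hardness results for structured linear systems. *FOCS*, 2017.

[13] Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013.

[14] D. Leventhal, A. S. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. *Math. Oper. Res.*, 2010.

[15] P.-L. Loh, M. J. Wainwright. Structure estimation for discrete graphical models: Generalized covariance matrices and their inverses. *Ann. Statist.*, 2013.

[16] S. V. Nepomnyaschikh. Mesh theorems on traces, normalizations of function traces and their inversion. *Soviet J. Numer. Anal. Math. Modelling*, 1991.

[17] A. Pandolfi, O. Papaspiliopoulos, G. Zanella. Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729.

[18] S. Rendle. Scaling factorization machines to relational data. *PVLDB*, 2013.

[19] M. Schleich, D. Olteanu, R. Ciucanu. Learning linear regression models over factorized joins. *SIGMOD*, 2016.

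[20] P. D. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B*, 1993.

[21] S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.

[22] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.

[23] D. A. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

[24] D. A. Spielman, J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816.

## A Missing details from Sections 2 and 3

**Proof of Lemma 2.1.** While some FD $Y\to v$ has $Y\subseteq e$ and $v\notin e$, join $R_e$ with the projection of the guard onto $Y\cup\{v\}$. Each tuple has at most one extension, and $D$ is unchanged. If the relations are projections of a table satisfying the FDs, each step preserves this property. There are constantly many steps.

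We show that a join tree of the original hyperedges $e_t$ is also one for their closures. Let $v\in e_t\cap\mathrm{cl}(e_s)$, and let the node $u$ lie strictly between $s$ and $t$. It suffices to show that $v\in\mathrm{cl}(e_u)$.

Delete $u$ from the tree, and let $V_s$ be the union of the original hyperedges in the component of $s$. The set $V_s\cup\mathrm{cl}(e_u)$ is closed. Indeed, an FD guarded in that component has its right-hand side in $V_s$, and any other guard meets $V_s$ only within $e_u$. Hence $v\in V_s\cup\mathrm{cl}(e_u)$. If $v\in V_s$, then $v\in e_t$ forces $v\in e_u$. ∎

**Proof of Lemma 2.2.** Let $K=\Gamma B^{-1}\Gamma^\top$. The minimum in the definition of a lift equals $\theta^\top K^{-1}\theta$, so $\kappa^{-1}H^{-1}\preceq K\preceq\kappa H^{-1}$. With $d=\theta^*-\theta$,
$$\theta^*-\theta'=(I-\kappa^{-1}KH)d-\kappa^{-1}\Gamma(\hat u-u).$$
The operator $I-\kappa^{-1}KH$ is self-adjoint for the $H$-inner product, and its eigenvalues lie in $[0,1-\kappa^{-2}]$. For the second term,
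$$\|\Gamma(\hat u-u)\|_H^2\le\kappa\delta^2\|u\|_B^2=\kappa\delta^2\,d^\top HKHd\le\kappa^2\delta^2\|d\|_H^2 .$$
The triangle inequality finishes the proof. ∎

**Proof of Theorem 3.1, Part 3.** Suppose $F_j$ lies in no hyperedge. Pairwise intersecting subtrees have a common node, so two variables $v,v'\in F_j$ occupy disjoint subtrees of the join tree. Choose a tree edge between these subtrees, and let $S$ be the intersection of its two hyperedges. The set $S$ is closed and contains neither $v$ nor $v'$.

For $(i,i')\in[n]^2$, form a tuple with value $0$ on $S$, value $i$ on the remaining variables on the side of $v$, and value $i'$ on those on the side of $v'$. These tuples satisfy the FDs, because $S$ is closed and each guard lies on one side. Their projection onto each hyperedge has at most $n$ tuples. In the join of these projections, group $j$ has at least $n^2$ categories. ∎

## B Missing details from Section 4

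### B.1 Proof of Proposition 4.2

Fix $\theta$, and put $\varphi(a)=\sqrt{\mu/\mu_a}\,\theta(a)$. The condition $\Theta\psi=\theta$ means $\varphi_\psi=\varphi$. Under this condition, the second sum in (2) equals $\mu\|\theta\|^2$. Denote the first sum by $L(\psi)$.

*Lower bound on $L$.* If $\varphi_\psi=\varphi$, then
$$(X\varphi)(x)=\psi(\mathrm{out}(x_1))+\sum_{j>1}\big[\psi(\mathrm{out}(x_j))-\psi(\mathrm{in}_j(x_{p(j)}))\big].$$
This is the sum of the potential differences along the $q=O(1)$ edges traced by $x$. The edge $\tau$ is traced by exactly $w(\tau)$ tuples. Cauchy–Schwarz therefore gives $\|X\varphi\|^2\le qL(\psi)$.

*A potential with $L(\psi)=\|X\varphi\|^2$.* For $j=m,\dots,1$, define
$$g_j(x_j)=\varphi(x_j)+\sum_{i:\,p(i)=j}\mathbb E[g_i(x_i)\mid x_j].$$
In $\mathcal N_1$, put $\psi(\mathrm{out}(a))=g_1(a)$. In layer $h$ of $\mathcal N_j$ with $j>1$, let $\psi$ be $\mathbb E[g_j(x_j)\mid x_{S_h}]$. Then $\varphi_\psi=\varphi$, which also proves surjectivity.

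Put $\xi_1=g_1(x_1)$, and $\xi_j=g_j(x_j)-\mathbb E[g_j(x_j)\mid x_{p(j)}]$ for $j>1$. These functions sum to $X\varphi$. For $j>1$, (1) shows that $\xi_j$ has conditional mean zero given $x_1,\dots,x_{j-1}$. So the $\xi_j$ are orthogonal in $\mathbb R^D$.

Within $\mathcal N_j$, the join tree shows that $S_h$ separates $F_j$ from $S_0\cup\dots\cup S_{h-1}$. For $j>1$, Fact 1 then gives
$$\mathbb E[g_j\mid x_{S_h}]=\mathbb E[g_j\mid x_{S_0},\dots,x_{S_h}].$$
The potentials along the path of $x$ thus form a martingale. Its increments are orthogonal and sum to $\xi_j$, so $\mathcal N_j$ contributes $\|\xi_j\|^2$ to $L(\psi)$. The same is immediate for $j=1$. Summing gives $L(\psi)=\|X\varphi\|^2$.

*Undoing the rescaling.* The minimum energy is therefore within a factor $q$ of $\|X\varphi\|^2+\mu\|\theta\|^2$. The vectors $\varphi$ and $\theta$ differ only at categories with $\mu_a=w(a)$, and there $|\varphi(a)-\theta(a)|\le|\varphi(a)|$. Each row of $X$ has $m$ ones, so
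$$\|X(\varphi-\theta)\|^2\le m\sum_aw(a)(\varphi(a)-\theta(a))^2\le m\sum_a\mu_a\varphi(a)^2=m\mu\|\theta\|^2 .$$
It follows that $\|X\varphi\|^2+\mu\|\theta\|^2$ and $\|\theta\|_H^2$ are within a factor $2m+1$ of each other. Take $\kappa_0=q(2m+1)$. ∎

### B.2 Two lemmas on trees

**Lemma B.1.** *Consider a connected multigraph with $n=O(N)$ edges, positive lengths, and positive demands. In time $\tilde O(N)$ one can find a spanning tree $T$ with*
$$\sum_e\mathrm{dem}(e)\,d_T(e)\le\sigma\sum_e\mathrm{dem}(e)\,\mathrm{len}(e),\qquad\sigma=O(\log^3N).$$

*Proof.* Let $\Lambda=\sum_e\mathrm{dem}(e)\mathrm{len}(e)$. Replace $e$ by $n_e=\lceil n\,\mathrm{dem}(e)\mathrm{len}(e)/\Lambda\rceil$ parallel paths, each made of two edges of length $\mathrm{len}(e)/2$. There are at most $2n$ paths. Apply Fact 3 to the new graph.

The paths contained entirely in the resulting tree form a spanning tree $T$ of the original graph, with the same distances between original vertices. By the triangle inequality, $d_T(e)/\mathrm{len}(e)$ is at most the average of the corresponding ratios for the two halves of any path replacing $e$. Hence $\sum_en_e\,d_T(e)/\mathrm{len}(e)=O(n\log^3N)$. Multiply by $\Lambda/n$. ∎

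**Lemma B.2.** *Consider a rooted forest with $O(N)$ vertices and positive edge lengths. For a set $I$ of edges, put $s_I=\sum_{e\in I}\sqrt{\mathrm{len}(e)}\,\mathbf 1_e$. There is an orthonormal basis in which $s_I$ has $O(\log^2N)$ nonzero coordinates whenever $I$ is the path from a vertex to its root. All these coordinates can be computed in time $\tilde O(N)$.*

*Proof.* The heavy-path decomposition [22] partitions the edges into paths, so that each root path is a union of $O(\log N)$ prefixes of them. On each path $P$ of the decomposition we use a weighted Haar basis.

Split $P$ recursively into intervals of nearly equal cardinality. Take the normalization of $s_P$. For every interval $I$ split into $I'$ and $I''$, also take a unit vector in the span of $s_{I'}$ and $s_{I''}$ that is orthogonal to $s_I$. These $|P|$ vectors are orthonormal.

The vector of a prefix is orthogonal to the basis vector of $I$ if the prefix contains $I$ or misses $I$. Only $O(\log N)$ intervals remain. Each coordinate takes constant time to compute from prefix sums of the lengths. ∎

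### B.3 Proof of Proposition 4.3

*Demands.* For $x\in D$, let $\nu(x)=\sum_j\mu_{x_j}/w(x_j)$, which is at most $m$. Let $\nu(a)$ and $\nu(\tau)$ be the sums of $\nu(x)$ over the tuples extending $a$ and $\tau$. Fact 2 computes them in time $\tilde O(N)$. There are at most $mN$ categories, so
$$\mu_a\le\nu(a)\le m\,w(a),\qquad\nu(\tau)\le m\,w(\tau),\qquad\sum_x\nu(x)=\sum_a\mu_a\le m\mu N .$$
Since $1/\mu_a\le1/\mu+1/w(a)$, every group $j$ satisfies
$$\sum_{a\text{ of group }j}\frac{\nu(a)}{\mu_a}\le2mN.\tag{3}$$

*Construction.* We process $j=m,\dots,1$. The codes in $\mathcal N_j$ will use only coordinates created for $j$ and its descendants. Codes belonging to different children of a group are therefore orthogonal. For a category $a$ of $j$, define
$$z_a=\sum_{i:\,p(i)=j}z(\mathrm{in}_i(a)),\qquad\rho(a)=\frac1{\mu_a}+\|z_a\|^2=\frac1{\mu_a}+\sum_{i:\,p(i)=j}\|z(\mathrm{in}_i(a))\|^2 .$$

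Give each tuple edge of $\mathcal N_j$ length $1/w(\tau)$ and demand $m\,w(\tau)$. For each $a$, add a *ground edge* from $\mathrm{out}(a)$ to the ground, with length $\rho(a)$ and demand $\nu(a)$. This graph is connected, because every vertex of $\mathcal N_j$ lies on the path of some $x\in D$. Let $T_j$ be the tree given by Lemma B.1, rooted at the ground. Let $d_j$ be its distance function.

Create a new coordinate $\mathbf 1_\tau$ for each tuple edge of $T_j$, and a new coordinate $\mathbf 1_a$ for each ground edge of $T_j$. Assign to these edges the respective vectors
$$w(\tau)^{-1/2}\,\mathbf 1_\tau\qquad\text{and}\qquad\mu_a^{-1/2}\,\mathbf 1_a+z_a .$$
Let $z(\alpha)$ be the sum of these vectors along the tree path from $\alpha$ to the ground.

Each edge vector has squared norm equal to the length of its edge. A path to the ground contains at most one ground edge, so its vectors are orthogonal. Consequently,
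$$\|z(\alpha)\|^2=d_j(\alpha,\text{ground}),\qquad\|z(\alpha)-z(\beta)\|^2\le2\,d_j(\alpha,\beta).\tag{4}$$
To check the inequality, suppose first that the tree path from $\alpha$ to $\beta$ avoids the ground. It then consists of tuple edges, and the squared norm equals $d_j(\alpha,\beta)$. Otherwise $d_j(\alpha,\beta)=\|z(\alpha)\|^2+\|z(\beta)\|^2$, and the inequality follows.

*Property 2.* Given $\psi$, put $u_a=\sqrt{\mu_a}\,\varphi_\psi(a)$ for each ground edge in the trees. For each tuple edge $\tau=\alpha\beta$ in the trees, with $\beta$ nearer the ground, put $u_\tau=\sqrt{w(\tau)}\,(\psi(\alpha)-\psi(\beta))$. Then $\|u\|^2$ is a partial sum of (2), so $\|u\|^2\le\Phi(\psi)$.

Assume inductively that $Zu=\psi$ on the networks of the children of $j$. The inner product of $u$ with the vector of the ground edge at $a$ is then
$$\varphi_\psi(a)+\sum_{i:\,p(i)=j}\psi(\mathrm{in}_i(a))=\psi(\mathrm{out}(a)).$$
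Thus every edge of $T_j$ contributes its potential difference. Telescoping gives $Zu=\psi$ on $\mathcal N_j$.

*Property 3.* Let $K_j=\sum_e\mathrm{dem}(e)\,d_j(e)$, summed over all tuple edges and ground edges of network $j$. Let $P_j=\sum_a\nu(a)\rho(a)$, summed over the categories of $j$. Each tuple edge has demand times length equal to $m$, so Lemma B.1 gives
$$K_j\le\sigma\,(O(N)+P_j).$$

For a child $i$ of $j$, apply (4) and then the triangle inequality along the path traced by $x$ in $\mathcal N_i$:
$$\begin{aligned}
\sum_a\nu(a)\|z(\mathrm{in}_i(a))\|^2&=\sum_x\nu(x)\,d_i(\mathrm{in}_i(x_j),\text{ground})\\
&\le\sum_x\nu(x)\Big[\sum_{\tau\text{ on the path of }x}d_i(\tau)+d_i(\mathrm{out}(x_i),\text{ground})\Big]\ \le\ K_i .
\end{aligned}$$
The last step uses $\nu(\tau)\le m\,w(\tau)$. Together with (3), this gives
$$P_j\le2mN+\sum_{i:\,p(i)=j}K_i .$$
By induction, all $K_j$ and $P_j$ are $O(N\sigma^m)=\tilde O(N)$.

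The rows of $M$ are the vectors $\sqrt{w(\tau)}\,(z(\alpha)-z(\beta))$ and $\sqrt{\mu_a}\,(z(\mathrm{out}(a))-z_a)$. For group $j$, the squared norms of the first kind sum to at most $2K_j$, by (4). Those of the second kind sum to at most
$$2\sum_a\nu(a)\big(d_j(\mathrm{out}(a),\text{ground})+\rho(a)\big)\le2K_j+2P_j .$$
Hence $\mathrm{tr}(M^\top M)=\tilde O(N)$.

*Property 1.* When processing $j$, apply Lemma B.2 to the forest of tuple edges of $T_j$, with each component rooted at its vertex nearest the ground. Express the tuple-edge coordinates in the resulting basis. This orthogonal change preserves everything proved above.

Each code now consists of $O(\log^2N)$ new nonzero entries and at most one code from each child of $j$. It therefore has $O(m\log^2N)$ nonzero entries. The whole construction takes time $\tilde O(N)$. ∎

### B.4 Proof of Theorem 4.1

*Part 1.* Consider one iteration of Algorithm 1. Let $A=I+MM^\top$ and $t_0=\mathrm{tr}A=\tilde O(N)$. If $A\alpha=Mb$, then $u=b-M^\top\alpha$ satisfies $Bu=b$. Put $\hat u=b-M^\top\hat\alpha$. Since $\|MM^\top\|\le t_0$ and $\|B\|\le t_0$,
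$$\|\hat u-u\|_B^2=(\hat\alpha-\alpha)^\top MM^\top A\,(\hat\alpha-\alpha)\le t_0\|\hat\alpha-\alpha\|_A^2,$$
$$\|\alpha\|_A^2=b^\top M^\top A^{-1}Mb\le\|b\|^2\le t_0\|u\|_B^2 .$$
By Fact 4, $O(t_0\log(2t_0))$ steps give $\mathbb E\|\hat u-u\|_B\le\frac12\kappa^{-2}\|u\|_B$.

We maintain the vector $M^\top\hat\alpha$ during the descent. Each step then reads one row of $M$ and costs $O(\log^2N)$. Products with $H$, $\Gamma$, and $M$ cost $\tilde O(N)$, so an iteration takes time $\tilde O(N)$. By Lemma 2.2, it multiplies the expected $H$-norm of the error by at most $1-\frac12\kappa^{-2}$.

*Part 2.* Split the system into its categorical and continuous parts:
$$H=\begin{pmatrix}H_1&E\\E^\top&H_2\end{pmatrix},\qquad c=\begin{pmatrix}c_1\\c_2\end{pmatrix}.$$
The matrix $E$ has constantly many columns, and Fact 2 computes $E$, $H_2$, and $c$. The Schur complement $S=H_2-E^\top H_1^{-1}E$ satisfies $S\succeq\mu I$, and
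$$\theta_2^*=S^{-1}(c_2-E^\top H_1^{-1}c_1),\qquad\theta_1^*=H_1^{-1}c_1-H_1^{-1}E\,\theta_2^* .$$
These formulas need constantly many solves with $H_1$. All vectors, matrices, and inverses in them have norm polynomial in $N$, $U$, and $\lambda+\lambda^{-1}$. It therefore suffices to perform the solves with relative error $\varepsilon$ divided by such a polynomial. Part 1 and Markov's inequality give the claim.

*Cyclic queries.* Materialize the bags of a tree decomposition of the original query by Fact 2, filtering each bag by the relations it contains. Then apply Lemma 2.1. The result is an acyclic instance of size $O(N^{\mathsf{fhtw}})$ with the same join, in which every $F_j$ lies in a hyperedge. The argument above uses tree-likeness only through (1). This is a property of $D$, so it still holds. ∎

## C Missing details from Section 5

### C.1 Proof of Lemma 5.3

*Step 1: equations with unit coefficients.* Consider the homogeneous system $A(t_1,\dots,t_n)^\top-t_0b=0$. Choose $L=O(\log s)$ so that all its coefficients are smaller than $2^L$ in absolute value. For $0\le i\le n$ and $0\le h\le L$, introduce unknowns $\xi^+_{ih},\xi^-_{ih},\xi'_{ih}$, and identify $\xi^+_{i0}$ with $t_i$. Impose
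$$\xi^+_{ih}+\xi^-_{ih}=0,\qquad\xi^+_{ih}+\xi'_{ih}=0,\qquad\xi^+_{i,h+1}+\xi^-_{ih}+\xi'_{ih}=0\quad(h<L\text{ in the last equation}).$$
These equations say that $\xi^\pm_{ih}=\pm2^ht_i$ and $\xi'_{ih}=-2^ht_i$. Using binary expansions, rewrite each original equation as a sum of distinct unknowns $\xi^\pm_{ih}$ equal to zero.

The new system has between $s$ and $O(s\log s)$ occurrences of unknowns. It has a unique solution $\xi^*$ with $t_0=1$. All entries of $\xi^*$ have absolute value between 1 and $\mathrm{poly}$.

Suppose $\xi$ satisfies every equation up to an error $\eta$. Induction on $h$ shows that each auxiliary unknown is within $O(2^h\eta)$ of its intended multiple of $t_i$. The original equations then hold up to $\mathrm{poly}\cdot\eta$. Since $\|A^{-1}\|\le\mathrm{poly}$,
$$\|\xi-t_0\xi^*\|\le\mathrm{poly}\cdot\eta.\tag{5}$$

*Step 2: a three-way table.* Call the three coordinates row, column, and layer. There is one layer for each unknown, and an additional layer $0$.

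Suppose the unknown $\omega$ occurs in the equations $q_1,\dots,q_d$, where $d\ge1$. Form a cyclic sequence $i_0,\dots,i_{2d-1}$ that alternates between $q_1,\dots,q_d$ and $d$ fresh indices private to $\omega$. Layer $\omega$ consists of the *diagonal* cells $(i_h,i_h,\omega)$ and the *off-diagonal* cells $(i_h,i_{h+1},\omega)$, with subscripts modulo $2d$.

For each of these cells $(i,i',\omega)$, add the *partner* cell $(i,i',0)$, unless $(i,i')=(q,q)$ for an equation $q$. A pair $(i,i')$ that receives a partner contains a private index, so it comes from a single layer $\omega$.

The nonempty lines are of four kinds.

- (a) A row or column of layer $\omega$ has one diagonal and one off-diagonal cell. These lines connect all cells of the layer into a single cycle.
- (b) The line $(q,q,\cdot)$ has one diagonal cell for each unknown in equation $q$.
- (c) Every other line across the layers consists of a cell and its partner.
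- (d) The remaining lines are the rows and columns of layer $0$.

Let $z^*$ equal $\xi^*(\omega)$ on the diagonal cells of layer $\omega$, and $-\xi^*(\omega)$ on its off-diagonal cells. Give each partner the negative of the value of its cell. The sums of kinds (a), (b), and (c) vanish. By (b) and (c), layer $0$, viewed as a matrix, is the negative of the sum of the other layers. So the sums of kind (d) vanish as well. Taking $o_i$ to be a diagonal cell in the layer of $t_i$ gives properties 1 and 2.

Now let $z$ have all line sums at most $\eta$ in absolute value. Let $\xi(\omega)$ be its value at one diagonal cell of layer $\omega$, using $o_0$ for $t_0$. By (a), $z$ is within $\mathrm{poly}\cdot\eta$ of $\xi(\omega)$ on the diagonal cells of that layer, and of $-\xi(\omega)$ on the others. By (b), $\xi$ satisfies the equations up to $\mathrm{poly}\cdot\eta$. Inequality (5) and the lines (c) then give property 3.

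*Step 3: higher order.* For $k>3$, take the product of this table with $\{0,1\}^{k-3}$. Multiply $z^*$ by $-1$ raised to the sum of the new coordinates, and place the $o_i$ in the slice where these coordinates are zero. All line sums still vanish. A line in a new direction has two cells, so an array with small line sums alternates in sign between slices up to $O(\eta)$. The three properties carry over. ∎

### C.2 Proof of Proposition 5.4

By Theorem 5.1, the model has a knot of some order $k$. Build $\mathcal K$ by Lemma 5.3, and its database by Lemma 5.2. Set the response to 1 and all other numerical attributes to 0. The continuous columns of $X$ are then zero, and $\ker X^\top$ is spanned by $z^*$.

For $z$ orthogonal to $z^*$, property 3 of Lemma 5.3 gives
$$\|z\|\le\|z-z(o_0)z^*\|\le\mathrm{poly}\cdot\|X^\top z\| .$$
So every nonzero eigenvalue of $XX^\top$ is at least $1/\mathrm{poly}$.

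For any response $y$, the optimal residual $y-X\theta^*$ equals $Py$, where
$$P=\mu(XX^\top+\mu I)^{-1}=\frac{z^*z^{*\top}}{\|z^*\|^2}+E,\qquad\|E\|\le\mathrm{poly}\cdot\mu .$$
Since $1\le|z^*(o)|\le\mathrm{poly}$, every sufficiently small inverse-polynomial $\mu$ satisfies
$$\left\|\frac{P\mathbf 1_o}{P_{oo}}-\frac{z^*}{z^*(o)}\right\|\le\mathrm{poly}\cdot\mu\qquad\text{for every cell }o.\tag{6}$$
The polynomial in (6) does not depend on $\mu$. Fix $\mu$ to be the reciprocal of a polynomially bounded integer, so that the right-hand side is as small an inverse polynomial as we need.

*First training.* Train on $\mathcal K$ with $\lambda=\mu/|\mathcal K|$, and compute the residual $r=P\mathbf 1$. The smallest eigenvalue of $P$ is at least $\mu/(\|X\|^2+\mu)$. Some entry of $r$ therefore has at least this absolute value. Choose a cell $o$ where $|r(o)|$ is at least half of this bound.

*Second training.* Train on the database of $\mathcal K\setminus\{o\}$ with $\lambda=\mu/(|\mathcal K|-1)$. Extend the optimum $\theta'$ by zeros on any categories that occur only at $o$. Let $r'$ be its residual, extended by $r'(o)=0$.

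The optimality condition is $X^\top r'=\mu\theta'$. Also, $r'=y'-X\theta'$ for $y'=\mathbf 1-\beta\mathbf 1_o$ and $\beta=1-(X\theta')(o)$. Hence $\theta'$ is the optimum on the full table for the response $y'$, and $r'=Py'$.

It follows that $r-r'=\beta P\mathbf 1_o$. Evaluating at $o$ gives $r(o)=\beta P_{oo}$, and so
$$\frac{r-r'}{r(o)}=\frac{P\mathbf 1_o}{P_{oo}} .$$
By (6), this vector approximates $z^*/z^*(o)$. Dividing its entries at $o_1,\dots,o_n$ by its entry at $o_0$ yields $A^{-1}b$ to the required accuracy.

Every divisor above is at least $1/\mathrm{poly}$ in absolute value, and $\|X\|\le\mathrm{poly}$. Inverse-polynomial accuracy in the two trainings therefore suffices, including for the choice of $o$. Both databases have size $\Omega(s)$ and $\tilde O(s)$, so they are admissible inputs in Definition 3 for a suitable constant. The total time is $\tilde O(s^\zeta)$. ∎

### C.3 Proof of Proposition 5.5

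By the block elimination in Appendix B.4, it suffices to solve $H\theta=c$ for a purely categorical model and an arbitrary $c$.

Root the join tree. Assign each group to a node whose hyperedge contains its closure. For a non-root node $t$, let $S_t$ be the intersection of its hyperedge with that of its parent, and introduce an unknown function $u_t$ on the values of $S_t$ in $D$. At the root, put $u_t=0$. For a tuple $\tau$ at $t$ with $w(\tau)>0$, define
$$\Delta_t(\tau)=\sum_{j\text{ assigned to }t}\theta(\tau_j)+\sum_{t'\text{ child of }t}u_{t'}(\tau_{S_{t'}})-u_t(\tau_{S_t}).$$
Let $B$ be the matrix of the quadratic form
$$\sum_t\sum_\tau w(\tau)\Delta_t(\tau)^2+\mu\|\theta\|^2,$$
and let $\Gamma$ project $(\theta,u)$ onto $\theta$.

For $x\in D$, the values $\Delta_t(x)$ sum to $(X\theta)(x)$. By Cauchy–Schwarz, the form is at least $\|\theta\|_H^2/|\mathcal E|$.

Conversely, choose the $u_t$ from the leaves upward, each as the conditional expectation of the first two sums given $x_{S_t}$. By Fact 1, for non-root $t$, $\Delta_t$ then has conditional mean zero given all hyperedges outside the subtree of $t$. The $\Delta_t$ are therefore orthogonal, and the form equals $\|\theta\|_H^2$.

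If the form is at most 1, then $\|\theta\|\le\mu^{-1/2}$ and every $|\Delta_t(\tau)|\le1$. Proceeding from the leaves upward bounds every value of every $u_t$ by $O(1+\mu^{-1/2})$. So $B$ is positive definite with polynomially bounded inverse, and $(B,\Gamma)$ is an $|\mathcal E|$-lift of $H$.

The matrix $B$ has $O(N)$ nonzero entries. They become polynomially bounded integers after multiplication by the denominator of $\lambda$. Pad $B$ with an identity block so that it has $\Theta(N)$ nonzero entries, and scale and round each right-hand side to polynomial precision. The assumed solver then supplies the approximate solves required by Lemma 2.2, with $\delta=\frac12\kappa^{-2}$. A total of $O(\log N)$ calls gives inverse-polynomial accuracy in time $\tilde O(N^\zeta)$. ∎
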